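# Estimating Functions for Policy Evaluation That Are Valid in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares temporal difference (LSTD) learning belongs to a large family of instrumental variable methods. Every member has an unbiased estimating equation, but an estimating function must also identify the parameter, whatever the environment. In this article, we determine which instruments do so. For continuous instruments and three or more analytic features, we show that 1) under the average reward criterion, the only valid instruments are the constant shifts of the LSTD instrument, up to a linear transformation; and 2) under a discount factor $\gamma$ and a mild rank condition, they are the reweightings of the LSTD instrument whose weights vary by a factor of at most $(1+\sqrt{1-\gamma^2})/(1-\sqrt{1-\gamma^2})$. We further show that 3) under the average reward criterion and a similar rank condition, an analytic value model has a valid instrument without spurious roots if and only if it is linear or log-linear.

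## 1. Introduction

Policy evaluation is the part of reinforcement learning that estimates a value function from observed transitions. For linear models, the standard tools are temporal difference (TD) learning and LSTD (Bradtke & Barto, 1996). Their appeal rests on a guarantee that needs no knowledge of the dynamics: with on-policy data, the matrix of the equation they solve is always positive definite (Tsitsiklis & Van Roy, 1997; 1999).

Ueno et al. (2008) placed LSTD in the theory of estimating functions, with the environment as a nuisance parameter. They derived the instrument of minimum variance, used in gLSTD, and a cheaper method, LSTDc, which adds a constant to the features. Their definition of an estimating function requires, in every environment, both zero mean and a nonsingular derivative. The first requirement leads to the instrumental variable form (Ueno et al., 2008; 2011). The second is taken as a hypothesis there, as it is in the equivalent theory of oblique projections (Scherrer, 2010).

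Later studies explain nonsingularity and stability for a given chain and sampling distribution (Kolter, 2011; Ghosh & Bellemare, 2020; Perdomo et al., 2022; Amortila et al., 2026). The closest work is that of Hutter et al. (2019), who hold a projection fixed while the transitions vary, and find that uniqueness of the solution severely restricts the features. With on-policy data, however, the state weighting moves with the transitions, and every set of features has at least one valid instrument. To our knowledge, the others have not been determined. For nonlinear models, TD can diverge (Tsitsiklis & Van Roy, 1997), and partial guarantees are known for reversible chains and homogeneous models (Ollivier, 2018; Brandfonbrener & Bruna, 2020). These results concern one particular instrument and leave open whether another could do better.

In this article, we classify the valid instruments. For the average reward, the family searched by LSTDc is the entire class (Theorem 1). For the discounted reward, the class consists of reweightings of LSTD within a sharp bound (Theorem 2). These results give a converse to the convergence theorem for linear TD (Corollary 1). They also show that LSTDc, proposed as a suboptimal method, is optimal among valid instruments for the average reward (Corollary 2). Finally, we classify the nonlinear models for which some instrument identifies the value function in every environment (Theorem 3).

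## 2. Background

### 2.1. Environments and Policy Evaluation

States are points of a connected open set $\mathcal S\subset\mathbb R^n$. The policy is fixed and absorbed into the transitions. An *environment* is an irreducible aperiodic Markov chain on a finite set $F\subset\mathcal S$, together with rewards. Neither $F$ nor the transitions are known when the method is chosen. We write $\mathbb E$ for the stationary expectation. Inside it, $f$ and $f'$ stand for $f(s_t)$ and $f(s_{t+1})$.

For the discounted reward, let $0<\gamma<1$ and $y_t=r_{t+1}$. For the average reward $\bar r$, let $\gamma=1$ and $y_t=r_{t+1}-\bar r$; value functions are then understood up to an additive constant. In both cases the Bellman equation is
$$\mathbb E[V(s_t)-\gamma V(s_{t+1})-y_t\mid s_t]=0 .$$
Rewards are unrestricted, so any function can be the value function of any chain.

**Assumption 1.** *The value function is $V=\phi^\top\theta^*$ for known features $\phi:\mathcal S\to\mathbb R^m$.*

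**Assumption 2.** *The map $\phi$ is real analytic and $m\ge3$. In addition:*

*(a) if $\gamma=1$, the functions $1,\phi_1,\dots,\phi_m$ are linearly independent;*

*(b) if $\gamma<1$, the functions $\phi_1,\dots,\phi_m$ are linearly independent, and $[\phi,D\phi]$ has rank at least three at some state.*

Here $D\phi$ is the Jacobian. The rank condition holds, for example, if the features include a constant and two state coordinates. It also holds if they include three Gaussians of equal width with noncollinear centers. Section 4 shows that neither this condition nor $m\ge3$ can be dropped.

### 2.2. Valid Instruments

An *instrument* is a continuous map $z:\mathcal S\to\mathbb R^m$. Put $x_t=\phi(s_t)-\gamma\phi(s_{t+1})$. The function $z(s_t)(x_t^\top\theta-y_t)$ has mean $A(\theta-\theta^*)$, where
$$A=\mathbb E[z(s_t)x_t^\top].$$
If $A$ is nonsingular, the estimator computed from $N$ transitions has asymptotic variance
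$$\mathrm{AV}_z=\tfrac1N A^{-1}MA^{-\top},\qquad M=\mathbb E[\epsilon^2zz^\top], \tag{1}$$
where $\epsilon=x_t^\top\theta^*-y_t$ (Ueno et al., 2008, Lemma 2). LSTD is the case $z=\phi$.

We call $F$, and any environment on it, *identifying* if the vectors $\phi(s)$, $s\in F$, span $\mathbb R^m$. For $\gamma=1$ we require their differences to span. In all other environments, $A$ is singular for every instrument.

**Definition 1.** *An instrument is* valid *if $A$ is nonsingular in every identifying environment.*

This is condition (13) of Ueno et al. (2008), imposed wherever it can be met.

A *flow* is a finitely supported function $Q\ge0$ on $\mathcal S^2$ whose two marginals agree. The stationary law of $(s_t,s_{t+1})$ is a flow, and $A$ extends linearly to all flows:
$$A(Q)=\sum_{s,s'}Q(s,s')\,z(s)\bigl(\phi(s)-\gamma\phi(s')\bigr)^\top .$$
The *loop* at $s$ has unit mass on $(s,s)$. The *two-cycle* on $s,s'$ has unit mass on each of $(s,s')$ and $(s',s)$.

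We call $z$ *nondegenerate* if its components, together with $1$ when $\gamma=1$, are linearly independent on every nonempty open subset of $\mathcal S$.

**Lemma 1.** *A valid instrument is nondegenerate. If $\det A(Q)$ takes both signs on flows, then $z$ is not valid, and on some identifying set each sign occurs for a nonempty open set of transition matrices.*

**Proof** Suppose that $u\ne0$ and that $u^\top z$ is zero on an open set $U$, or constant there when $\gamma=1$. Then $u^\top A=0$ for every environment inside $U$. By analyticity, $U$ contains an identifying set, so $z$ is not valid.

Given two flows with opposite signs, take an identifying set $F$ containing all their states. Add to each a small multiple of the constant flow on $F^2$, and normalize. This gives two environments with positive transition probabilities and opposite signs. The signs persist under small perturbations, and the segment between the two flows contains a singular environment. (Q.E.D.)

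## 3. Main Results

Throughout, let $\rho=\sqrt{1-\gamma^2}$. The sufficiency parts of our theorems rest on two inequalities. The first refines the usual proof of positive definiteness. The second is the cyclic monotonicity of increasing functions (Rockafellar, 1970).

**Lemma 2.** *Consider an environment on $F$ and a real function $f$.*

*(a) If $\gamma<1$, $|w-1|\le\rho$, and $f$ is not identically zero on $F$, then $\mathbb E[wf(f-\gamma f')]>0$.*

*(b) If $h$ is continuous and strictly increasing, and $f$ is not constant on $F$, then $\mathbb E[h(f)(f-f')]>0$.*

**Proof** (a) Since $\mathbb E f^2=\mathbb E f'^2$,
$$2\,\mathbb E[wf(f-\gamma f')]=\mathbb E\bigl[(wf-\gamma f')^2+(\rho^2-(w-1)^2)f^2\bigr].$$
Suppose this vanishes. Then $wf=\gamma f'$ along every transition, so $f$ is nowhere zero by irreducibility, and $w=1\pm\rho$ at every state. Each transition therefore multiplies $f$ by $(1+\rho)/\gamma>1$ or by its reciprocal. Every closed path has even length, which contradicts aperiodicity.

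(b) A primitive $H$ of $h$ is strictly convex. Hence $h(f)(f-f')\ge H(f)-H(f')$, strictly when $f\ne f'$. The right side has mean zero. (Q.E.D.)

For necessity, we compare the signs of the minors of $z$ and $\phi$. Such sign conditions are a known tool for proving injectivity in reaction networks (Müller et al., 2016). On a continuum they force rigidity, by an argument modeled on the fundamental theorem of projective geometry.

For an analytic map $\psi$, let $T(\xi)$ be the column space of $[\psi(\xi),D\psi(\xi)]$. We use the following fact repeatedly. If vectors that depend analytically on a point of a connected open set span $\mathbb R^m$ at one point, then they do so on a dense open set.

**Lemma 3.** *Let $X$ be a connected open subset of a Euclidean space. Let $\psi:X\to\mathbb R^m$ be analytic, with $\psi(X)$ spanning $\mathbb R^m$ and $\dim T(\xi)\ge3$ for some $\xi$. Let $\zeta:X\to\mathbb R^m$ be continuous, with $\zeta(U)$ spanning $\mathbb R^m$ for every nonempty open $U$. Suppose that*
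$$\det[\psi(\xi_1),\dots,\psi(\xi_m)]\,\det[\zeta(\xi_1),\dots,\zeta(\xi_m)]\ge0 \tag{2}$$
*for all $\xi_1,\dots,\xi_m$. Then $\zeta=wW\psi$ on $\{\psi\ne0\}$, where $W$ is a constant matrix with $\det W>0$ and $w\ge0$ is a continuous scalar function.*

**Proof** *Step 1: coordinates.* Choose $a_1,\dots,a_m\in X$ so that both $(\psi(a_i))$ and $(\zeta(a_i))$ are bases, and
$$T(a_1)+\operatorname{span}\{\psi(a_i):i\notin\{1,2,j\}\}=\mathbb R^m\qquad(3\le j\le m). \tag{3}$$
This is possible because the conditions on $\psi$ hold on a dense open subset of $X^m$, and the condition on $\zeta$ holds on a nonempty open subset.

By (2), the two bases have the same orientation. We may therefore transform $\psi$ and $\zeta$ separately so that $\psi(a_i)=\zeta(a_i)=e_i$, while preserving (2). For an index set $I$, put $\xi_i=a_i$ for $i\notin I$. This gives
$$\det[\psi_I(\xi_i)]_{i\in I}\,\det[\zeta_I(\xi_i)]_{i\in I}\ge0, \tag{4}$$
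where the subscript $I$ selects coordinates.

*Step 2: the conclusion near $a_1$.* On a small ball $U$ around $a_1$, both $\psi_1$ and $\zeta_1$ are positive. Put $p_j=\psi_j/\psi_1$ and $q_j=\zeta_j/\zeta_1$ for $j\ge2$. By (3), we can take $U$ so small that $(p_2,p_j)$ is a submersion on $U$, and hence an open map, for each $j\ge3$.

For $I=\{1,j\}$, (4) reads
$$(p_j(\xi)-p_j(\xi'))(q_j(\xi)-q_j(\xi'))\ge0 .$$
Since $p_j$ is open and $q_j$ is continuous, equal values of $p_j$ give equal values of $q_j$. Thus $q_j=h_j(p_j)$, with $h_j$ nondecreasing and $h_j(0)=0$. The function $h_j$ is strictly increasing, for otherwise $\zeta_j/\zeta_1$ would be constant on an open set.

For $I=\{1,2,j\}$, (4) says that the planar map $(p,p')\mapsto(h_2(p),h_j(p'))$ never reverses the orientation of a triangle. Three distinct collinear points can be perturbed to have either orientation. By continuity of $\zeta$, their images are collinear.

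Now take a small rectangle near the origin with sides parallel to the axes. Its corners are mapped to the corners of another such rectangle. Its center lies on both diagonals, so it is mapped to the center. Hence $h_2$ and $h_j$ preserve midpoints near zero. Being increasing, they are linear there, with positive slopes.

Shrink $U$, and rescale the coordinates of $\zeta$ by positive constants, which preserves (4). We then have $\zeta=w\psi$ on $U$ with $w>0$.

*Step 3: extension.* Fix $\xi\in X$ with $\psi_1(\xi)\ne0$, and let $I=\{1,2,j\}$. The positive multiples of $\psi_I(U)$ form an open cone in $\mathbb R^3$. Let $\mathcal V$ be the open set of nonzero $v$ for which $v^\perp$ meets this cone. Such a plane is spanned by two vectors of $\psi_I(U)$. Applying (4) to the two corresponding points and $\xi$ gives
$$(v^\top\psi_I(\xi))(v^\top\zeta_I(\xi))\ge0\qquad(v\in\mathcal V).$$
Some plane through the origin contains $\psi_I(\xi)$ and meets the cone. Hence $\mathcal V\cap\psi_I(\xi)^\perp$ is a nonempty open subset of $\psi_I(\xi)^\perp$. The first factor changes sign across this set, so the second vanishes on it.

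It follows that $\zeta_I(\xi)$ is a multiple of $\psi_I(\xi)$. The multiplier is $\zeta_1(\xi)/\psi_1(\xi)$. It does not depend on $j$, and it is nonnegative by (4) with $I=\{1\}$. Thus $\zeta=w\psi$ on the dense set $\{\psi_1\ne0\}$, with $w=\zeta^\top\psi/\|\psi\|^2$. Continuity extends this to $\{\psi\ne0\}$. (Q.E.D.)

We can now classify the valid instruments under Assumption 2.

**Theorem 1.** *For the average reward, the following are equivalent.*

*(i) $z$ is valid.*

*(ii) $z$ is nondegenerate, and $\det A(Q)$ does not take both signs on flows.*

*(iii) $z(s)=W(\phi(s)+c)$ for a nonsingular matrix $W$ and a vector $c$.*

**Theorem 2.** *For the discounted reward, each of (i) and (ii) is equivalent to*
$$z(s)=w(s)\,W\phi(s),\qquad 1-\rho\le w(s)\le1+\rho, \tag{5}$$
*for a nonsingular matrix $W$ and a scalar function $w$.*

The proofs are in Appendices A and B. The matrix $W$ does not affect the estimator. The only real freedom is therefore a shift in the first case and a bounded weight in the second. If $\bar r$ is estimated by appending a constant instrument, the enlarged matrix is block triangular with determinant $\det A$, so Theorem 1 still applies.

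The online version of the method is $\theta\leftarrow\theta+\alpha_tGz(s_t)(y_t-x_t^\top\theta)$, with a gain matrix $G$. Its mean dynamics are $\dot\theta=-GA(\theta-\theta^*)$.

**Corollary 1.** *If $z$ is valid, a single gain makes the mean dynamics converge in every identifying environment. If $z$ is nondegenerate but not valid, then for every nonsingular gain they are exponentially unstable on a nonempty open set of transition matrices.*

**Proof** In the first case, $W^{-1}A$ is positive definite by Lemma 2. In the second, the theorems and Lemma 1 give an open set on which $\det(GA)<0$. There $GA$ has a negative eigenvalue. (Q.E.D.)

The classification also limits what a valid instrument can gain in variance.

**Corollary 2.** *Let $z$ be valid, and consider any identifying environment with $\mathbb E\epsilon^2>0$.*

*(a) For the average reward, $\mathrm{AV}_z\succeq\mathrm{AV}_{\phi+c^*}$, where $c^*=-\mathbb E[\epsilon^2\phi]/\mathbb E[\epsilon^2]$ is the LSTDc shift.*

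*(b) For the discounted reward, $(\det\mathrm{AV}_z)^{1/m}\ge\frac14(1-\rho)^2(\det\mathrm{AV}_\phi)^{1/m}$.*

**Proof** Take $W=I$, and let subscripts indicate the instrument.

(a) Since $\mathbb Ex_t=0$, the matrix $A$ does not depend on $c$. Also,
$$M_{\phi+c}=M_{\phi+c^*}+\mathbb E[\epsilon^2](c-c^*)(c-c^*)^\top .$$

(b) For $v\in\mathbb C^m$ and $f=\phi^\top v$, with norms in $L^2$,
$$|\bar v^\top(A_z-A_\phi)v|\le\rho\|f\|\,\|f-\gamma f'\|\le\tfrac12\bigl(\rho^2\|f\|^2+\|f-\gamma f'\|^2\bigr)=\operatorname{Re}\bar v^\top A_\phi v .$$
Every eigenvalue of $A_\phi^{-1}(A_z-A_\phi)$ therefore has modulus at most one, so $|\det A_z|\le2^m\det A_\phi$. Combine this with $M_z\succeq(1-\rho)^2M_\phi$ in (1). (Q.E.D.)

We now replace Assumptions 1 and 2 by a nonlinear model $V_\theta$ for the average reward. The parameter ranges over a connected open set $\Theta\subset\mathbb R^m$.

**Assumption 3.** *The true value function is $V_{\theta^*}$, and $V_\theta(s)$ is analytic in $(s,\theta)$. For every $\theta$, the features $\nabla_\theta V_\theta$ satisfy Assumption 2, and their Jacobian in $s$ has rank at least two at some state.*

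The instrument $z_\theta$ may depend arbitrarily on $\theta$. With $e=V_{\theta^*}-V_\theta$, the Bellman equation gives
$$\mathbb E\bigl[z_\theta(s_t)(y_t+V_\theta(s_{t+1})-V_\theta(s_t))\bigr]=\mathbb E[z_\theta(e-e')]. \tag{6}$$
A nonsingular derivative no longer excludes distant roots. This difficulty is familiar in conditional moment models (Domínguez & Lobato, 2004).

**Definition 2.** *The family $(z_\theta)$ is* globally valid *if each $z_\theta$ is valid for the features $\nabla_\theta V_\theta$, and, for all $\theta$ and $\theta^*$, the vector (6) is nonzero in every environment on which $e$ is not constant.*

Let $L_\kappa(t)=\kappa^{-1}\log(1+\kappa t)$ for $\kappa\neq0$, and let $L_0(t)=t$.

**Theorem 3.** *Under Assumption 3, a globally valid family exists if and only if*
$$V_\theta(s)=b(s)+c(\theta)+L_\kappa\bigl(\beta(\theta)^\top\psi(s)\bigr) \tag{7}$$
*for a constant $\kappa$, analytic scalar functions $b,c$, and analytic $\mathbb R^m$-valued maps $\beta,\psi$. In that case the TD instrument $z_\theta=\nabla_\theta V_\theta$ is globally valid.*

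The proof is in Appendix C. For $\kappa=0$, (7) is a reparametrized linear model. Otherwise $e^{\kappa V}$ is linearly parametrized, as is the desirability function of Todorov (2009).

## 4. Examples

**A small perturbation.** Take the average reward with $\phi(s)=(s,s^2,s^3)^\top$, the features used in the experiment of Ueno et al. (2008). Let $z(s)=(s,s^2,s^3+\nu s^4)^\top$. Let $Q$ be the sum of the two-cycles on $\{-a,a\}$, $\{0,7\}$ and $\{3,5\}$. Then
$$\det A(Q)=(28a)^2(a^2-49)(a^2-49-840\nu).$$
For every $\nu\ne0$, this takes both signs as $a$ varies. Thus arbitrarily small perturbations destroy validity, although for small $\nu$ the failure occurs where LSTD is itself poorly conditioned.

**Inverse-variance weights.** In the discounted case, suppose that $\mathbb E[\phi(s_{t+1})\mid s_t]=0$. The gLSTD instrument is then $\phi(s)/\sigma^2(s)$, where $\sigma^2$ is the conditional variance of the residual, assumed positive and continuous. By Appendix B, this instrument can be reused in every other identifying environment exactly when
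$$\sup\sigma^2/\inf\sigma^2\le(1+\rho)/(1-\rho).$$
The bound is about $2.55$ for $\gamma=0.9$ and $1.33$ for $\gamma=0.99$.

**The role of Assumption 2.** For the average reward, $z=(e^s,e^{-s})^\top$ is valid for the two features $\phi=(s,s^2)^\top$. Indeed, up to scale and constants, each nonzero $f=v^\top\phi$ is $(s-a)^2$ or $s$. Correspondingly, $g=\cosh(s-a)$ or $g=e^s$ has the form $u^\top z$ and is a strictly increasing function of $f$. Lemma 2(b) gives $u^\top Av>0$.

For the discounted reward, append $1$ to both vectors. Then $m=3$, but the rank condition fails. We can now shift $g$ to have the same sign as $f$, taking $g=f$ when $f$ is constant. This gives
$$\mathbb E[g(f-\gamma f')]=(1-\gamma)\mathbb E[gf]+\gamma\,\mathbb E[g(f-f')]>0 .$$
The instrument is valid but does not have the form (5).

**A single neuron.** The model $V_\theta(s)=\theta_1\tanh(\theta_2s_1+\theta_3s_2)$, with $s\in\mathbb R^2$ and $\theta\in(0,\infty)^3$, satisfies Assumption 3. Under (7), the functions $V_\theta$, or the functions $e^{\kappa V_\theta}$ when $\kappa\neq0$, would span a finite-dimensional space. However, they include nonpolynomial functions of infinitely many nonparallel linear forms. Such functions are linearly independent, as one sees by differentiating along the level lines of all but one of them. Hence this model has no globally valid family.

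## 5. Conclusion

We have determined the instruments that meet the definition of an estimating function in every environment. They are the shifts of LSTD for the average reward, and its mild reweightings for the discounted reward. For the average reward, excluding spurious roots also forces the model to be linear or log-linear. The necessity proofs need only symmetric flows, so restricting attention to reversible chains would not enlarge any of these classes.

The results concern $m$ instruments that are fixed in advance as functions of the current state. They cover an instrument fitted in a simulator, or under an earlier policy, and then reused. They do not contradict the efficiency of gLSTD when its instrument is estimated consistently in the environment at hand. We have not classified instruments on a prescribed finite state set, history-dependent or overidentified instruments, or nonlinear models at a fixed discount factor.

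## A. Proof of Theorem 1: The Average Reward

If (iii) holds, put $f=v^\top\phi$ for $v\ne0$. In an identifying environment, Lemma 2(b) gives $v^\top W^{-1}Av=\mathbb E[f(f-f')]>0$. This proves (i). Lemma 1 shows that (i) implies (ii).

Assume (ii). After changing the sign of one component of $z$ if necessary, $\det A(Q)\ge0$ for all flows. On $X=\mathcal S^2$, define
$$\psi(s,s')=\phi(s)-\phi(s'),\qquad \zeta(s,s')=z(s)-z(s').$$
A two-cycle contributes $\zeta\psi^\top$ to $A$, so a sum of $m$ two-cycles gives (2). The spanning conditions of Lemma 3 follow from Assumption 2 and nondegeneracy.

To check the rank condition, suppose that $\dim T\le2$ everywhere. Fix $s'$ at which some partial derivative $\tau$ of $\phi$ is nonzero. Let $\bar\psi(s)$ be the class of $\phi(s)-\phi(s')$ modulo $\tau$. Then $[\bar\psi,D\bar\psi]$ has rank at most one, so $\bar\psi$ has constant direction on any ball where it is nonzero. By analyticity, all its values lie on one line. The differences of $\phi$ then span at most a plane, contrary to $m\ge3$.

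Lemma 3 now gives
$$z(s)-z(s')=w(s,s')\,W(\phi(s)-\phi(s'))$$
whenever $\phi(s)\ne\phi(s')$. Fix $s_0,s_1$ with different features, and put $w_0=w(s_1,s_0)$. If $\phi(s)$ is off the line through $\phi(s_0)$ and $\phi(s_1)$, comparing the three sides of the triangle gives $w(s,s_0)=w(s,s_1)=w_0$. Such states are dense. By continuity,
$$z(s)=z(s_0)+w_0W(\phi(s)-\phi(s_0))$$
for all $s$. Nondegeneracy gives $w_0\ne0$, which proves (iii). (Q.E.D.)

## B. Proof of Theorem 2: The Discounted Reward

Lemma 2(a) shows that (5) implies (i), and Lemma 1 shows that (i) implies (ii). Assume (ii), again with $\det A(Q)\ge0$.

A loop contributes $(1-\gamma)z\phi^\top$ to $A$, so Lemma 3 applies with $\psi=\phi$ and $\zeta=z$. Replace $z$ by $W^{-1}z$, which preserves the sign of the determinant. Then $z=w\phi$ on $\{\phi\ne0\}$, with $w\ge0$ continuous. By nondegeneracy, the open set $\{w>0\}$ is dense. It remains to bound $w$.

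Fix $\lambda\in\mathbb R$ and states $s,s'$ with linearly independent features. Choose a state $b_1$ and $m-3$ further states $b_3,\dots,b_{m-1}$ in $\{w>0\}$ such that
$$T(b_1)+L=\mathbb R^m,\qquad \operatorname{span}\{\phi(s),\phi(s'),\phi(b_1)\}+L=\mathbb R^m,$$
where $L=\operatorname{span}\{\phi(b_3),\dots,\phi(b_{m-1})\}$. Both conditions hold on dense open sets. By the second, there is a vector $v$ orthogonal to $L$ and $\phi(b_1)$ with $v^\top\phi(s)=1$ and $v^\top\phi(s')=\lambda$.

By the first, the map $(t,b)\mapsto t\phi(b)\bmod L$ is a submersion at $(1,b_1)$. We can therefore choose $b_2$ near $b_1$ so that $w(b_2)>0$ and $\phi(b_1),\dots,\phi(b_{m-1})$ form a basis of $v^\perp$.

The loops at $b_1,\dots,b_{m-1}$ give a symmetric positive semidefinite matrix $A_0$ with kernel $\mathbb Rv$. Its adjugate is $Cvv^\top$ for some $C>0$. Let $B$ be the matrix of the two-cycle on $s,s'$. As $t\downarrow0$,
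$$0\le\det(A_0+tB)=Ct\,v^\top Bv+O(t^2).$$
Consequently,
$$0\le v^\top Bv=w(s)-\gamma\bigl(w(s)+w(s')\bigr)\lambda+w(s')\lambda^2 .$$
Since $\lambda$ was arbitrary, $\gamma^2(w(s)+w(s'))^2\le4w(s)w(s')$. Equivalently,
$$|w(s)-w(s')|\le\rho\,\bigl(w(s)+w(s')\bigr).$$
Pairs with independent features are dense, so this holds for all pairs in $\{\phi\ne0\}$. Thus $w$ is positive and $\sup w/\inf w\le(1+\rho)/(1-\rho)$. After absorbing a constant into $W$, it takes values in $[1-\rho,1+\rho]$.

Finally, $w$ is bounded and $z$ is continuous, so $z=0$ wherever $\phi=0$. Setting $w=1$ at those states gives (5). (Q.E.D.)

## C. Proof of Theorem 3: Nonlinear Models

For features $\phi$, write $f_\delta=\delta^\top\phi$ and $\mathcal F=\operatorname{span}\{1,\phi_1,\dots,\phi_m\}$. The differential $d$ acts on $s$. Thus $dg\wedge df=0$ means that the gradients of $g$ and $f$ are linearly dependent at every state.

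**Lemma 4.** *Let $\phi$ be analytic, with $\operatorname{rank}D\phi\ge2$ at some state.*

*(a) $f_\delta^2\notin\mathcal F$ for a dense open set of $\delta$.*

*(b) Let $G(s,\delta)$ be analytic on $\mathcal S\times\Delta$, with $\Delta$ open and nonempty. Suppose that all third derivatives of $G$ in $\delta$ belong to $\mathcal F$, and that $dG\wedge df_\delta=0$. Then there is a constant $c_2$ such that*
$$G=c_2f_\delta^2+c_1(\delta)f_\delta+c_0(\delta)$$
*for all $\delta$ in a nonempty open subset of $\Delta$.*

**Proof** Take an analytic arc on which $\phi$ is not constant, and let $\mathcal G$ be the restriction of $\mathcal F$ to it. Since $\mathcal G$ is finite-dimensional, some nonzero $g\in\mathcal G$ has the largest order of vanishing at a chosen point of the arc. This order is positive. Every nontrivial combination of $g^2$ and $g^3$ is nonzero and vanishes to higher order, so it lies outside $\mathcal G$. Writing $g=f_\eta+\text{const}$, we obtain:

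($*$) For some $\eta$, no polynomial of degree two or three in $f_\eta$ belongs to $\mathcal G$.

In particular, the quadratic map $\eta\mapsto f_\eta^2\bmod\mathcal G$ is nonzero on a dense open set. This proves (a).

For (b), choose $s_0$ with $\operatorname{rank}D\phi(s_0)\ge2$, and $\delta_0\in\Delta$ with $df_{\delta_0}(s_0)\ne0$. Using $f_\delta$ as a coordinate, we can write $G=q(f_\delta(s),\delta)$ near $(s_0,\delta_0)$, with $q(\tau,\delta)$ analytic.

Fix a nearby pair $(s_1,\delta)$. By the rank condition, the level set of $f_\delta$ contains an analytic arc through $s_1$ on which $\phi$ is not constant. Differentiate $q(f_\delta+tf_\eta,\delta+t\eta)$ three times at $t=0$. All derivatives of $q$ are constant along the arc, so
$$q_{\tau\tau\tau}f_\eta^3+3(\eta^\top\nabla_\delta q_{\tau\tau})f_\eta^2\in\mathcal G\qquad\text{for every }\eta .$$
By ($*$), $q_{\tau\tau\tau}=0$. Since $f_\eta^2\notin\mathcal G$ for a dense set of $\eta$, also $\nabla_\delta q_{\tau\tau}=0$. Hence $q_{\tau\tau}$ is locally constant. This gives the formula near $s_0$, and analyticity extends it to $\mathcal S$. (Q.E.D.)

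**Sufficiency.** Suppose that (7) holds, and put $\tilde z_\theta=\psi/(1+\kappa\beta(\theta)^\top\psi)$. Then
$$\nabla_\theta V_\theta=\nabla c+(D\beta)^\top\tilde z_\theta ,$$
and Assumption 3 forces $D\beta$ to be nonsingular. For $g=(\beta(\theta^*)-\beta(\theta))^\top\tilde z_\theta$, direct substitution gives $e=L_\kappa(g)+\text{const}$. Thus $g$ is a strictly increasing function of $e$.

By Lemma 2(b), $\mathbb E[g(e-e')]>0$ unless $e$ is constant on $F$. Hence (6) is nonzero for $\tilde z_\theta$, and so also for $\nabla_\theta V_\theta$. The latter instrument is valid by Theorem 1.

**Necessity.** Subtracting a function of $\theta$, we may assume that $V_\theta(s_*)=0$ for all $\theta$ at some fixed state $s_*$. In Steps 1 and 2, fix $\theta$ and let $\phi=\nabla_\theta V_\theta$.

*Step 1: separation.* By Theorem 1, $z_\theta$ is a nonsingular affine transformation of $\phi$. So (6) vanishes exactly when $\mathbb E[\phi(e-e')]$ does.

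Fix $\theta^*$, and suppose that $e(s_1)\ne e(s_2)$. The stationary flows of environments containing $s_1$ and $s_2$ form a convex set. Its image under $Q\mapsto\mathbb E[\phi(e-e')]$ is convex and omits zero. Hence some unit vector $u$ satisfies $\mathbb E[f_u(e-e')]\ge0$ on the whole set.

Every normalized two-cycle is a limit of these flows, so
$$(f_u(s)-f_u(s'))(e(s)-e(s'))\ge0\qquad\text{for all }s,s' .$$
If the two gradients were independent at some state, there would be a direction in which $f_u$ increases and $e$ decreases. Therefore
$$df_u\wedge de=0. \tag{8}$$
If $e$ is constant, (8) holds for any unit vector $u$.

*Step 2: the Hessian.* Put $H_\delta=\delta^\top(\nabla_\theta^2V_\theta)\delta$, and define the linear map $\Lambda_\delta u=df_u\wedge df_\delta$. The forms $df_u\wedge df_\delta$ and $df_u\wedge dH_\delta$ all lie in one finite-dimensional space. Fix finitely many states at which evaluation is injective on this space. On the dense open set $\Delta$ where $\Lambda_\delta$ has maximal rank, its kernel and its pseudo-inverse depend analytically on $\delta$.

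We claim that $\ker\Lambda_\delta=\mathbb R\delta$ on $\Delta$. Otherwise, we could locally choose an analytic kernel vector $u(\delta)$ not parallel to $\delta$. Apply Lemma 4(b) to $G=f_{u(\delta)}$. Part (a) forces $c_2=0$, so $u(\delta)=c_1(\delta)\delta$, a contradiction.

Now fix $\delta\in\Delta$ and take $\theta^*=\theta+t\delta$. Write the unit vector in (8) as $u_t=\alpha_t\delta+v_t$, with $v_t\perp\delta$. Dividing (8) by $t$ gives, at the chosen states,
$$\Lambda_\delta v_t+\tfrac t2\,df_{u_t}\wedge dH_\delta=O(t^2).$$
Thus $v_t=O(t)$, and $\alpha_t$ stays away from zero. Along a sequence $t\to0$, the vector $2v_t/(t\alpha_t)$ converges to a solution $a$ of
$$\Lambda_\delta a=dH_\delta\wedge df_\delta .$$
The pseudo-inverse therefore provides a solution $a(\delta)$ that is analytic on $\Delta$.

Lemma 4(b) applies to $G=H_\delta-f_{a(\delta)}$, because $H_\delta$ is quadratic in $\delta$. It gives a number $\kappa$ such that $H_\delta+\kappa f_\delta^2\in\mathcal F$ for an open set of $\delta$, and hence for all $\delta$.

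Let subscripts on $V$ and $\kappa$ now denote derivatives in $\theta$. Evaluation at $s_*$ removes the constant term, and we obtain
$$V_{ij}=-\kappa(\theta)V_iV_j+R_{ij},\qquad R_{ij}=\sum_l\Gamma_{ij}^l(\theta)V_l . \tag{9}$$
The coefficients are analytic in $\theta$. Indeed, Lemma 4(a) provides a $\delta$ for which $f_\delta^2,V_1,\dots,V_m$ are independent on some $m+1$ states. They remain so for nearby parameters, and Cramer's rule determines first $\kappa$ and then $\Gamma$.

*Step 3: $\kappa$ is constant.* Differentiate (9) and substitute (9) into the result. Modulo $\mathcal F$,
$$V_{ijk}\equiv-\kappa_kV_iV_j+2\kappa^2V_iV_jV_k-\kappa(R_{ij}V_k+R_{ik}V_j+R_{jk}V_i).$$
Let $j\ne k$ and $g=\kappa_kV_j-\kappa_jV_k$. Symmetry in $j$ and $k$ gives $gV_i\in\mathcal F$ for every $i$. Hence $g\mathcal F\subset\mathcal F$, and all powers of $g$ lie in the finite-dimensional space $\mathcal F$. So $g$ satisfies a polynomial equation and is constant. Since $1,V_j,V_k$ are independent, $\kappa_j=\kappa_k=0$. As $\Theta$ is connected, $\kappa$ is constant.

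*Step 4: integration.* Put $U=(e^{\kappa V}-1)/\kappa$, or $U=V$ if $\kappa=0$. Then (9) becomes
$$U_{ij}=\sum_l\Gamma_{ij}^l(\theta)U_l .$$
Along any smooth path starting at a fixed $\theta_0$, the vector $\nabla_\theta U(s,\theta)$ solves a linear differential equation whose coefficients do not depend on $s$. Solving it and integrating once more gives
$$U(s,\theta)=U(s,\theta_0)+\beta(\theta)^\top\nabla_\theta U(s,\theta_0).$$
The vectors $\nabla_\theta U(s,\theta_0)$ span $\mathbb R^m$, so $\beta$ is uniquely determined and analytic. With $\psi=\nabla_\theta V_{\theta_0}$, this identity reads
$$V_\theta=V_{\theta_0}+L_\kappa\bigl(\beta(\theta)^\top\psi\bigr).$$
Restoring the subtracted function of $\theta$ gives (7). (Q.E.D.)
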